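\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caB}{\mathcal{B}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ent}{ent}

\title{Critical Points of Random Deep ReLU Networks\\ at Finite and Infinite Width}
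\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical points of a neural network, viewed as a function of its input, govern the topology of its sublevel sets and the behavior of local search. Existing counts for random networks concern infinite width and need a regularity condition that excludes ReLU. We give an exact formula for the mean number of nondegenerate critical points of each index of a Gaussian ReLU network, for every input dimension $d$, depth $L$ and widths $m_1,\dots,m_L$. For wide layers, the mean number of strict local minima is asymptotic to $(\sum_l\sqrt{m_l}/2\pi)^d/\Gamma(1+d/2)$, and for widths proportional to $d$ we find its exponential rate. We also prove that the infinite-width ReLU field on the sphere almost surely has infinitely many local minima, confirming a divergence that Di Lillo suggested on numerical grounds.
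\end{abstract}

\section{Introduction}

Many uses of neural networks keep the weights fixed and optimize over the input. Examples are the search for adversarial perturbations~\cite{madry} and the optimization of a learned surrogate~\cite{huchette}. Local search in such problems can stop at any local optimum of the network. Critical points also determine, through Morse theory, how the sublevel sets change, and the topology of these sets is an established measure of expressivity~\cite{bianchini}. With designed weights, a ReLU network can have exponentially many topological features in its depth~\cite{ergen}. Such constructions do not tell us how many critical points a typical network has.

For smooth Gaussian functions, the standard tool for this question is the Kac--Rice formula~\cite{adler}. It gives detailed counts for isotropic fields and spin glasses~\cite{bray,auffinger}, which have served as models for losses in parameter space~\cite{choromanska}. Di Lillo~\cite{dilillo} applied it in input space, to infinitely wide random networks on the sphere, and found three regimes for the growth of the mean count with depth. The method needs a Hessian, so it does not cover ReLU. In that case the numerical count in~\cite{dilillo} keeps growing with the resolution, and a divergence is suggested but not proved. This leaves two questions: whether the count is infinite, and what it is for a network of finite width.

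At finite width, most of the theory concerns the pieces on which the network is affine. Hanin and Rolnick~\cite{haninrolnick} bound the mean density of activation regions by a constant times the $d$-th power of the number of neurons. \"Ozkan and Hirsch~\cite{ozkan} count activation switches and kinks by conditional Kac--Rice formulas. Grigsby, Lindsey and Masden~\cite{glm} develop piecewise linear Morse theory for ReLU networks and compute the probability that a shallow network is Morse. Brooks and Masden~\cite{brooks} give a combinatorial test for a vertex to be critical. Experiments of Masden~\cite{masden} indicate that depth affects the topology at initialization more than width does. To our knowledge, none of this work determines the number of critical points of a random network.

In this paper, we answer both questions. Let $N_k$ be the number of nondegenerate critical points of index $k$ of a network on $\R^d$ with Gaussian weights and hidden widths $m_1,\dots,m_L$. We compute $\E N_k$ exactly for every architecture. When all widths are large, the formula gives
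\begin{equation*}
  \E N_k\sim\binom dk\frac{1}{\Gamma(1+d/2)}\left(\frac{\sqrt{m_1}+\dots+\sqrt{m_L}}{2\pi}\right)^d .
\end{equation*}
Thus $M$ neurons split equally among $L$ wide layers produce on the order of $(ML)^{d/2}$ critical points, whereas the bound of order $M^d$ for regions does not depend on the split. At fixed dimension and depth, we show that this order is reached with probability bounded away from zero. When the widths are proportional to $d$, we obtain the exponential rate of $\E N_k$. At infinite width, we prove that almost surely every local minimum is a limit of local maxima, and conversely. On the sphere, both kinds of extrema are therefore infinite in number.

The exact formula rests on three steps. The first is a separable normal form at a vertex, a version of the optimality theory of Griewank and Walther~\cite{griewank}. The second is a sign symmetry of the type used by Wendel~\cite{wendel} and, for ReLU networks at a fixed input, by Hanin and Nica~\cite{haninnica}. The third step is the main new point. The conditions for a vertex to be critical are independent across layers, and each layer contributes a moment of a single random angle. At infinite width we use a local modification argument, familiar from percolation theory, with Cameron--Martin shifts placed next to a minimizer.

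Section~\ref{sec:prelim} sets up the model and recalls the results that we use. Section~\ref{sec:main} contains the exact formula, its asymptotics and the divergence at infinite width. Section~\ref{sec:examples} evaluates the formula in some small cases, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminary}\label{sec:prelim}

This section defines the critical points that we count, the random network and its Gaussian limit. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Critical Points of Piecewise Linear Functions}

Let $f:\R^d\to\R$ be continuous and piecewise linear (PL). A PL chart at $x$ is a PL homeomorphism $t$ from a neighborhood of $x$ onto a neighborhood of $0$, with $t(x)=0$. Following~\cite{gkr,glm}, we call $x$ \emph{regular} if $f=f(x)+t_1$ in some PL chart. We call $x$ a \emph{nondegenerate critical point of index $k$} if, in some PL chart,
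\begin{equation*}
  f=f(x)-|t_1|-\dots-|t_k|+|t_{k+1}|+\dots+|t_d| .
\end{equation*}
The lower set $\{y:|y-x|<\ep,\ f(y)<f(x)\}$ is a cone near $x$ in every PL chart, so its homotopy type for small $\ep$ can be computed in any of them. It is contractible at a regular point. At a point of index $k$ it has the type of $\bbS^{k-1}$, with $\bbS^{-1}=\emptyset$. Hence the index is well defined. All other points near a nondegenerate critical point are regular.

For PL functions, ``critical point'' will always mean a nondegenerate one, so flat pieces are not counted. For a Borel set $U\subset\R^d\times\R$, let $N_k(U)$ be the number of critical points $x$ of index $k$ with $(x,f(x))\in U$. We write $N_k=N_k(\R^d\times\R)$.

\subsection{Settings of the Random Network}

Let $\sigma(t)=\max\{t,0\}$, and let $m_1,\dots,m_L$ be the widths of $L\ge1$ hidden layers. With $m_0=d$ and $m_{L+1}=1$, the network is
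\begin{equation}\label{eq:net}
  z^1(x)=W^1x+b^1,\qquad z^{l+1}(x)=W^{l+1}\sigma(z^l(x))+b^{l+1},\qquad f=z^{L+1},
\end{equation}
where $W^l\in\R^{m_l\times m_{l-1}}$. There are $M=m_1+\dots+m_L$ hidden neurons. We write $z_j$ for the pre-activation of neuron $j$ when its layer need not be named.

\begin{assumption}\label{ass:general}
All weights and biases are independent. The entries of $W^l$ are centered Gaussian with a positive variance that depends only on $l$. Each bias has a symmetric density.
\end{assumption}

Some results use the usual scaling of the variances.

\begin{assumption}\label{ass:scaling}
All weights and biases are independent centered Gaussians. The entries of $W^1$ have variance $\gamma_0>0$, those of $W^{l+1}$ have variance $\gamma/m_l>0$, and the biases have variance $\beta\ge0$. The numbers $\gamma_0,\gamma,\beta$ do not depend on the widths.
\end{assumption}

\subsection{Sign Patterns}

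A \emph{pattern} is a vector $p\in\{+,-,0\}^M$, with zero set $S=\{j:p_j=0\}$. The pattern of a point $x$ lists the signs of the $z_j(x)$. Given $p$ and free variables $\eta\in\R^S$, we replace the output $\sigma(z_j)$ of each neuron in~\eqref{eq:net} by
\begin{equation*}
  z_j\ \text{ if }p_j=+,\qquad 0\ \text{ if }p_j=-,\qquad \eta_j\ \text{ if }p_j=0 .
\end{equation*}
The pre-activations and the output become affine functions $z_j^p(x,\eta)$ and $f^p(x,\eta)$. By induction over the layers, $x$ has pattern $p$ if and only if $z_j^p(x,0)$ has sign $p_j$ for every $j$.

Write $z^p_S(x,\eta)=Ax+B\eta+\text{const}$. We call $p$ \emph{full} if $|S|=d$ and $A$ is invertible. In that case $z^p_S(x,0)=0$ has a unique solution $x_p$, and there are unique vectors $a,\Delta\in\R^S$ such that
\begin{equation}\label{eq:multipliers}
  f^p(x,\eta)=a\cdot z_S^p(x,\eta)+\Delta\cdot\eta+\text{const}\qquad\text{for all }x,\eta .
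\end{equation}
Fullness and the vectors $a,\Delta$ depend only on the weights. In the coordinate $z_i$, the number $a_i$ is the slope to the left of the kink and $\Delta_i$ is the jump of the slope. The next lemma combines generic transversality, as in~\cite{grigsby,masden}, with the local analysis of~\cite{griewank,brooks}. We include a proof in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:normal}
Under Assumption~\ref{ass:general}, the following hold almost surely.
\begin{enumerate}
\item[(i)] For every $p$, if some of the functions $z^p_j(\cdot,0)$ have a common zero, then their gradients are linearly independent.
\item[(ii)] A point is critical if and only if its pattern is full and $a_i(a_i+\Delta_i)<0$ for all $i\in S$. Its index is then $\#\{i\in S:\Delta_i<0\}$.
\item[(iii)] The critical points of index $0$ are exactly the strict local minima.
\end{enumerate}
\end{lemma}

\subsection{The Gaussian Limit}\label{sec:limit}

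Under Assumption~\ref{ass:scaling}, we consider two input spaces. The first is $\caX=\R^d$ with $\beta>0$. The second is $\caX=\bbS^d\subset\R^{d+1}$ with $m_0=d+1$ and any $\beta\ge0$, which is the setting of~\cite{dilillo}.

\paragraph{The limit field}
Let $F^l$ be a centered Gaussian field with covariance $K^l$, where
\begin{equation*}
  K^1(x,x')=\gamma_0\,x\cdot x'+\beta,\qquad
  K^{l+1}(x,x')=\beta+\gamma\,\E\big[\sigma(F^l(x))\sigma(F^l(x'))\big].
\end{equation*}
We write $F$ for the continuous version of $F^{L+1}$.

\begin{lemma}[\cite{hanin}]\label{lem:hanin}
Let $T\subset\caX$ be compact and $L$ be fixed. As $\min_{1\le l\le L} m_l\to\infty$, the network $f$ converges weakly to $F$ in $C^0(T)$.
\end{lemma}

\paragraph{Uniqueness of extrema}
We use the following fact to locate a minimizer.

\begin{lemma}[Lemma 2.6 in \cite{kim}]\label{lem:kim}
Let $Z$ be a continuous Gaussian process on a compact metric space, with $\operatorname{Var}(Z(x)-Z(x'))>0$ for $x\ne x'$. Then almost surely $Z$ attains its maximum at a single point.
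\end{lemma}

\paragraph{Regularity}
The gradient of $F$ scales like Brownian motion. The precise statements that we need are proved in Appendix~\ref{app:regularity}.

\begin{lemma}\label{lem:regularity}
Every point of $\caX$ has a smooth coordinate neighborhood, identified with an open cube $O\subset\R^d$, on which the following hold.
\begin{enumerate}
\item[(i)] $F$ is almost surely $C^1$, and $\operatorname{Var}(F(y)-F(y'))>0$ for $y\neq y'$.
\item[(ii)] The covariance $\E[\nabla F(y)\nabla F(y')^\top]$ is Lipschitz on $O\times O$.
\item[(iii)] The Cameron--Martin space $\caH$ of $F|_O$ contains every $h\in C_c^\infty(O)$, and $\|h\|_{\caH}\le C\|h\|_{H^{(d+3)/2}(\R^d)}$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

We begin with the exact formula and then use it to study wide layers and high-dimensional inputs. The last subsection treats the limit field and is independent of the others.

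\subsection{Exact formula at finite width}

For integers $0\le r<n$, let $\Theta_{n,r}$ be a random angle in $(0,\pi/2)$ with density proportional to $\sin^r\theta\,\cos^{n-r-1}\theta$. Equivalently, $\cot^2\Theta_{n,r}$ is the ratio of independent $\chi^2_{n-r}$ and $\chi^2_{r+1}$ variables. For nonnegative integers with $s+r\le d$, define
\begin{equation}\label{eq:T}
  T_m(s,r)=\binom ms\sum_{n=\min\{d,\,r+1\}}^{m-s}\binom{m-s}{n}2^{-(m-s)}\;\E\left(\frac{\Theta_{n,r}}{2\pi}\right)^{s}.
\end{equation}
The expectation is read as $1$ when $s=0$, and an empty sum is $0$.

\begin{theorem}[Exact count]\label{thm:exact}
Let Assumption~\ref{ass:general} hold. For all $d,L,m_1,\dots,m_L\ge1$ and $0\le k\le d$,
\begin{equation}\label{eq:exact}
  \E N_k=\binom dk\sum_{\substack{s_1,\dots,s_L\ge0\\ s_1+\dots+s_L=d}}\ \prod_{l=1}^L T_{m_l}(s_l,r_l),
  \qquad r_l=s_{l+1}+\dots+s_L .
\end{equation}
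Moreover, $\E N_k(U)=\binom dk\E N_0(U)$ for every Borel set $U\subset\R^d\times\R$.
\end{theorem}

\begin{remark}
The mean depends neither on the variances of the weights nor on the laws of the biases. The second statement says that, in the mean, the index is independent of the location and the value. This differs from smooth isotropic Gaussian fields, where lower critical points tend to have smaller index~\cite{bray,auffinger}.
\end{remark}

The proof uses two propositions. For a pattern with $|S|=d$, define the event
\begin{equation*}
  \caC_p=\{p\text{ is full and }0<|a_i|<|\Delta_i|\text{ for all }i\in S\}.
\end{equation*}
The first proposition removes all conditions on signs.

\begin{proposition}\label{prop:signs}
For every Borel set $U$,
\begin{equation*}
  \E N_k(U)=\binom dk4^{-d}\,2^{-(M-d)}\sum_{p:\,|S|=d}\bbP\big(\caC_p,\ (x_p,f^p(x_p,0))\in U\big).
\end{equation*}
\end{proposition}

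\begin{proof}
Fix $p$. On $\caC_p$, consider the $M+d$ numbers
\begin{equation}\label{eq:list}
  z_j^p(x_p,0)\quad(j\notin S),\qquad a_i,\ \Delta_i\quad(i\in S).
\end{equation}
They are almost surely nonzero, by the definition of $\caC_p$ and by Lemma~\ref{lem:normal}(i) applied to $S\cup\{j\}$. Each of the following operations preserves the law of the parameters.
\begin{itemize}
\item For $j\notin S$, negate the incoming weights, the bias and the outgoing weights of $j$. This negates $z_j^p$ and leaves $f^p$ and all other $z^p_{j'}$ unchanged.
\item For $i\in S$, negate the incoming weights and the bias of $i$. This negates $z_i^p$ only, because the output of $i$ is the free variable $\eta_i$. By~\eqref{eq:multipliers}, it negates $a_i$.
\item For $i\in S$, negate the outgoing weights of $i$. This replaces $\eta_i$ by $-\eta_i$ everywhere. By~\eqref{eq:multipliers}, it negates $\Delta_i$.
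\end{itemize}
Each operation preserves $\caC_p$, $x_p$ and $f^p(x_p,0)$, and changes exactly one sign in~\eqref{eq:list}. So on the event in the statement, the vector of these signs is uniformly distributed.

By Lemma~\ref{lem:normal}(ii), a critical point with pattern $p$ must be $x_p$. It exists exactly when $\caC_p$ holds, $z^p_j(x_p,0)$ has sign $p_j$ for all $j\notin S$, and $a_i\Delta_i<0$ for all $i\in S$. Among the $2^{M-d}4^d$ sign vectors, exactly $\binom dk$ meet these conditions and give index $k$. Summing over $p$ completes the proof.
\end{proof}

Let $S_l$ and $P_l$ be the sets of neurons in layer $l$ with $p_j=0$ and $p_j=+$. Put $s_l=|S_l|$, $n_l=|P_l|$ and $r_l=s_{l+1}+\dots+s_L$, so that $r_0=d$ and $r_L=0$.

\begin{proposition}[Factorization over layers]\label{prop:factor}
If $n_l<\min\{d,r_l+1\}$ for some $l$, then $\caC_p$ is empty. Otherwise,
\begin{equation*}
  \bbP(\caC_p)=\prod_{l:\,s_l\ge1}\E\left(\frac{2\Theta_{n_l,r_l}}{\pi}\right)^{s_l}.
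\end{equation*}
\end{proposition}

\begin{proof}
The event $\caC_p$ depends only on the weights and is unchanged when a weight matrix is multiplied by a positive constant. So we set the biases to zero, take standard Gaussian weights and delete the neurons with $p_j=-$. Let $I_l=P_l\cup S_l$, and let $D_l$ be the coordinate projection of $\R^{I_l}$ onto its subspace $\R^{P_l}$. Dropping the superscript $p$, we have
\begin{equation}\label{eq:linear}
  z^1=W^1x,\qquad z^{l+1}=W^{l+1}(D_lz^l+\eta^l),\qquad \eta^l\in\R^{S_l}.
\end{equation}
Define subspaces by
\begin{equation*}
  E_0=\R^d,\qquad H_l=W^lE_{l-1},\qquad E_l=H_l\cap\R^{P_l}.
\end{equation*}
At $\eta=0$, the space $E_l$ is the image under $z^l$ of
$V_l=\{x:z_i=0\text{ for all }i\in S_1\cup\dots\cup S_l\}$.

\emph{Step 1: the degenerate cases.} Suppose that $\caC_p$ holds and set $\eta=0$. Then $\dim V_l=r_l$. The forms $z_i$ with $i\in S_{l+1}\cup\dots\cup S_L$ separate the points of $V_l$ and factor through $z^l$. Hence $r_l=\dim E_l\le n_l$.

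Suppose that $n_l=r_l$, so that $E_l=\R^{P_l}$. By~\eqref{eq:multipliers},
\begin{equation*}
  f-\sum_{i\in S_{l+1}\cup\dots\cup S_L}a_iz_i=\sum_{i\in S_1\cup\dots\cup S_l}a_iz_i .
\end{equation*}
The left side is a linear function of $D_lz^l$, and the right side vanishes on $V_l$. Since $D_lz^l$ maps $V_l$ onto $\R^{P_l}$, both sides vanish identically. The rows of $A$ are independent and all $a_i$ are nonzero, so $S_1,\dots,S_l$ are empty and $r_l=d$. This proves the first claim. From now on, assume $n_l\ge\min\{d,r_l+1\}$ for all $l$.

\emph{Step 2: the forward pass.} Let $\Pi_l$ be the orthogonal projection onto $E_l$. We generate the weights successively as
\begin{equation*}
  W^l=G^l\Pi_{l-1}+\widetilde G^l(I-\Pi_{l-1}),
\end{equation*}
where all $G^l,\widetilde G^l$ are independent standard Gaussian matrices. Given the earlier layers, $W^l$ is standard Gaussian, so the joint law is correct. Now $H_l=G^lE_{l-1}$ depends only on $G^1,\dots,G^l$.

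Since $s_l\le r_{l-1}\le|I_l|$, induction on $l$ gives the following facts almost surely. The matrix $W^l$ is injective on $E_{l-1}$. The space $H_l$ is a uniformly distributed subspace of $\R^{I_l}$ of dimension $r_{l-1}$, independent of $H_1,\dots,H_{l-1}$. Finally, $H_l+\R^{P_l}=\R^{I_l}$ and $\dim E_l=r_l$. In particular $z^L$ maps $V_L$ injectively onto $E_L=\{0\}$, so $p$ is full.

The identity $H_l+\R^{P_l}=\R^{I_l}$ shows that $D_l$ is injective on $H_l^\perp$. By counting dimensions,
\begin{equation}\label{eq:bijection}
  D_l:\ H_l^\perp\longrightarrow\R^{P_l}\cap E_l^\perp
\end{equation}
is a bijection between spaces of dimension $n_l-r_l$.

\emph{Step 3: the backward pass.} Put $\delta^{L+1}=1$, which is orthogonal to $H_{L+1}=\{0\}$. Given $\delta^{l+1}\in H_{l+1}^\perp$, the vector $u^l=(W^{l+1})^\top\delta^{l+1}$ is orthogonal to $E_l$. By~\eqref{eq:bijection}, there is a unique $\delta^l\in H_l^\perp$ with $D_l\delta^l=D_lu^l$. Equation~\eqref{eq:linear} gives
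\begin{equation*}
  \delta^{l+1}\cdot z^{l+1}=\delta^l\cdot z^l-\sum_{i\in S_l}\delta^l_iz_i+\sum_{i\in S_l}u_i^l\eta_i .
\end{equation*}
We sum over $l$, use $\delta^1\cdot z^1=0$ and compare with~\eqref{eq:multipliers}. The result is
\begin{equation}\label{eq:identify}
  a_i=-\delta_i^l,\qquad\Delta_i=u_i^l\qquad(i\in S_l).
\end{equation}

Since $u^l\perp E_l$, we have $u^l=(I-\Pi_l)(\widetilde G^{l+1})^\top\delta^{l+1}$. By downward induction, $\delta^{l+1}$ is a function of the $G$'s and of $\widetilde G^{l+2},\dots,\widetilde G^{L+1}$. It is therefore independent of $\widetilde G^{l+1}$.

Let $l_0$ be the first layer with $s_l\ge1$, so that $n_l>r_l$ for $l\ge l_0$. For $l=L,\dots,l_0$, define
\begin{equation*}
  \xi^l=(\widetilde G^{l+1})^\top\delta^{l+1}/|\delta^{l+1}|,\qquad\text{so that}\qquad
  u^l=|\delta^{l+1}|\,(I-\Pi_l)\xi^l .
\end{equation*}
Given the $G$'s and $\widetilde G^{l+2},\dots,\widetilde G^{L+1}$, the vector $\xi^l$ is standard Gaussian. As $n_l>r_l$, it follows that $\delta^l\ne0$ almost surely, so the definition can be continued. Thus the $\xi^l$ are independent standard Gaussian vectors, independent of all the $H_l$.

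By~\eqref{eq:identify}, the vector $(a_i,\Delta_i)_{i\in S_l}/|\delta^{l+1}|$ is a function of $(H_l,\xi^l)$ alone. Hence the events $\{0<|a_i|<|\Delta_i|\text{ for all }i\in S_l\}$ are independent across layers.

\emph{Step 4: one layer.} Fix $l$ with $s_l\ge1$, drop the index $l$, and divide by $|\delta^{l+1}|$. Then $(\Delta_i)_{i\in S}=\xi_S$. The uniform subspace $H^\perp$ can be represented as the range of $\binom XY$, where $X\in\R^{n\times(n-r)}$ and $Y\in\R^{s\times(n-r)}$ are standard Gaussian and independent of $\xi$. By~\eqref{eq:bijection}, $Du$ is the orthogonal projection of $\xi_P$ onto the range of $X$. Therefore
\begin{equation*}
  (a_i)_{i\in S}=-Yw,\qquad w=(X^\top X)^{-1}X^\top\xi_P .
\end{equation*}
Given $X$, the vector $w$ is centered Gaussian with covariance $(X^\top X)^{-1}$. By rotation invariance, $|w|^2$ has the law of $((X^\top X)^{-1})_{11}$ times an independent $\chi^2_{n-r}$ variable. The reciprocal of this matrix entry is the squared distance in $\R^n$ from the first column of $X$ to the span of the other $n-r-1$ columns. That squared distance has law $\chi^2_{r+1}$. So $|w|$ has the law of $\cot\Theta_{n,r}$.

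Given $w$, the variables $a_i/|w|$ and $\Delta_i$ are independent standard Gaussians. The $s$ inequalities $0<|a_i|<|\Delta_i|$ then hold independently, each with probability $\frac2\pi\arctan(1/|w|)$. Averaging over $w$ gives $\E(2\Theta_{n,r}/\pi)^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The statement about $U$ follows from Proposition~\ref{prop:signs}. There are $\prod_l\binom{m_l}{s_l}\binom{m_l-s_l}{n_l}$ patterns with given $(s_l,n_l)_l$, and $4^{-d}2^{-(M-d)}=\prod_l4^{-s_l}2^{-(m_l-s_l)}$. Inserting Proposition~\ref{prop:factor} into Proposition~\ref{prop:signs} gives~\eqref{eq:exact}.
\end{proof}

\subsection{Impact of width and depth}

For wide layers, the sum in~\eqref{eq:exact} is close to
\begin{equation*}
  \Phi=\frac1{\Gamma(1+d/2)}\left(\frac{\sqrt{m_1}+\dots+\sqrt{m_L}}{2\pi}\right)^d .
\end{equation*}

\begin{theorem}[Wide layers]\label{thm:wide}
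Let Assumption~\ref{ass:general} hold. For every architecture, $\E N_k\le\binom dk(\pi/\sqrt2)^d\,\Phi$. There are absolute constants $c,C>0$ such that, if $m=\min_{1\le l\le L}m_l\ge Cd$, then
\begin{equation*}
  \left|\log\frac{\E N_k}{\binom dk\Phi}\right|\le C\left(\frac{d^2}m+Le^{-cm}\right).
\end{equation*}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:Tbar}
  \overline T_m(s,r)=\frac1{s!}\left(\frac{\sqrt m}\pi\right)^s\frac{\Gamma(\frac{r+s+1}2)}{\Gamma(\frac{r+1}2)} .
\end{equation}
Since $r_l+s_l=r_{l-1}$, the Gamma factors telescope across layers. The multinomial theorem and the duplication formula give
\begin{equation*}
  \sum_{s_1+\dots+s_L=d}\prod_l\overline T_{m_l}(s_l,r_l)
  =\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,d!}\Big(\sum_l\frac{\sqrt{m_l}}\pi\Big)^d=\Phi .
\end{equation*}
Both claims follow by applying Lemma~\ref{lem:T} to each factor in~\eqref{eq:exact} and using $\sum_ls_l=d$.
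\end{proof}

The relative error tends to zero whenever $m\gg d^2$ and $m\gg\log L$. In particular, the depth may be much larger than the width. We next show that, at fixed depth, the order of the mean is not produced by events of vanishing probability.

\begin{theorem}\label{thm:typical}
Let Assumption~\ref{ass:scaling} hold with $\beta>0$. Fix $d,L,k$, and let $m_1=\dots=m_L=m$. There is $c>0$ such that $\bbP(N_k\ge c\,m^{d/2})\ge c$ for all large $m$.
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $m$. By homogeneity of $\sigma$, we may take $\gamma_0=\gamma=1$ and let the positive bias variances depend on the layer. Write $h^l=\sigma(z^l)/\sqrt m$, so that $z^{l+1}=G^{l+1}h^l+b^{l+1}$ with standard Gaussian $G^{l+1}$. We count only vertices of the first layer.

\emph{Step 1: the first layer.} Let $w_i$ be the rows of $W^1$, let $e_j$ be the standard basis vectors, and put
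\begin{equation*}
  I_j=\{i:|w_i-e_j|\le1/(2d),\ |b_i^1|\le1\},\qquad j=1,\dots,d .
\end{equation*}
For $S\in I_1\times\dots\times I_d$, the matrix with rows $(w_i)_{i\in S}$ is within $1/2$ of the identity in operator norm. So the neurons in $S$ have a unique common zero $x_S$, and $|x_S|\le2\sqrt d$. By Lemma~\ref{lem:normal}(i), no other neuron vanishes there.

Let $J(x)=m^{-1/2}\diag(\one\{z^1(x)>0\})W^1$. For a Vapnik--Chervonenkis (VC) class with a square integrable envelope, the expected uniform deviation of an empirical mean is $O(m^{-1/2})$~\cite[Theorems 2.6.7 and 2.14.1]{vdv}. Hence, for large $m$, the following hold with probability at least $3/4$, for all $|x|,|y|\le2\sqrt d$ and $t\ge m^{-1/2}$:
\begin{itemize}
\item $|I_j|\ge cm$ for every $j$;
\item $\#\{i:|z^1_i(x)|\le2t\}\le Cmt$;
\item the Gram matrix of the $2d$ columns of $J(x),J(y)$ is within $Cm^{-1/2}$ of its mean.
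\end{itemize}
Condition on such a first layer. The second property gives
\begin{equation}\label{eq:pairs}
  \#\{S':|x_{S'}-x_S|\le t\}\le(Cmt)^d\qquad(t\ge m^{-1/2}).
\end{equation}

The mean Gram matrix is the quadratic form $(u,u')\mapsto\E X^2$, where
\begin{equation*}
  X=\one\{w\cdot x+b>0\}\,w\cdot u+\one\{w\cdot y+b>0\}\,w\cdot u' .
\end{equation*}
The part of $X$ that is odd in $(w,b)$ is $w\cdot(u+u')/2$, so $\E X^2\ge|u+u'|^2/4$. Restricting to $|w|\le1$ and $-w\cdot x<b<-w\cdot y$ also gives $\E X^2\ge c|x-y||u|^2$. So there is $C_1\geq 1$ such that, for $|x-y|\ge C_1m^{-1/2}$, the empirical form is at least $c(|u+u'|^2+|x-y||u|^2)$. Its determinant is then at least $c|x-y|^d$.

In addition, $J(x_S)^\top J(x_S)$ is close to $I/2$, and the basis vectors $e_i\in\R^m$ with $i\in S$ are orthogonal to the columns of $J(x_S)$. The Gram matrix of these $2d$ vectors has its eigenvalues in $[c,C]$.

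\emph{Step 2: the other hidden layers.} Attach these $2d$ vectors to $x_S$ and propagate them by
\begin{equation*}
  v\longmapsto m^{-1/2}\diag(\one\{z^{l}(x_S)>0\})G^{l}v,\qquad l=2,\dots,L .
\end{equation*}
Apply Lemma~\ref{lem:gram} in each layer, conditionally on the earlier ones, and take a union bound over the at most $m^{2d}$ pairs $S,S'$. With probability tending to one, the determinant and eigenvalue bounds of Step 1 still hold in layer $L$, with new constants. Condition on such hidden layers.

\emph{Step 3: the output layer.} Let $a,\Delta$ be the vectors~\eqref{eq:multipliers} for the pattern of $x_S$, and put $g_S=\sum_{i\in S}a_iw_i$. The coordinates of $(g_S,\sqrt m\,\Delta)$ are the inner products of $G^{L+1}$ with the propagated vectors. They are jointly Gaussian, and their covariances are the Gram matrices of Step 2.

Fix $d$ signs $\epsilon_i$, exactly $k$ of them negative, and let
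\begin{equation*}
  \caE_S=\{1<\epsilon_i\sqrt m\,\Delta_i<2\text{ and }0<-\epsilon_i\sqrt m\,a_i<1\text{ for all }i\in S\}.
\end{equation*}
On $\caE_S$, the point $x_S$ is critical of index $k$ and $|g_S|\le Cm^{-1/2}$. The eigenvalue bounds give $cm^{-d/2}\le\bbP(\caE_S)\le Cm^{-d/2}$. The determinant bound gives
\begin{equation*}
  \bbP(\caE_S\cap\caE_{S'})\le Cm^{-d}|x_S-x_{S'}|^{-d/2}\qquad\text{if }|x_S-x_{S'}|\ge C_1m^{-1/2}.
\end{equation*}
For closer pairs we use $\bbP(\caE_S\cap\caE_{S'})\le\bbP(\caE_S)$. Let $Z=\sum_S\one_{\caE_S}\le N_k$. Then $\E Z\ge cm^{d/2}$, and~\eqref{eq:pairs} gives
\begin{equation*}
  \E Z^2\le Cm^d\Big(m^{d/2}m^{-d/2}+\sum_{\text{dyadic }t\le 8\sqrt d}(mt)^dm^{-d}t^{-d/2}\Big)\le Cm^d .
\end{equation*}
The Paley--Zygmund inequality finishes the proof.
\end{proof}

\subsection{High-dimensional inputs}

We now let the widths be proportional to $d$. Let $\ent(u)=-u\log u-(1-u)\log(1-u)$. For real numbers with $s\ge0$ and $0\le r\le n\le m-s$, define
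\begin{align*}
  \psi(m,s,r,n)={}&m\ent\Big(\frac sm\Big)+(m-s)\Big[\ent\Big(\frac n{m-s}\Big)-\log2\Big]+\frac n2\ent\Big(\frac rn\Big)\\
  &+\sup_{0<\theta<\pi/2}\Big\{s\log\frac\theta{2\pi}+r\log\sin\theta+(n-r)\log\cos\theta\Big\},
\end{align*}
where a term with a zero prefactor is zero. For $\alpha\in(0,\infty)^L$ with $\alpha_1>1$, put
\begin{equation*}
  \Sigma(\alpha)=\max\sum_{l=1}^L\psi(\alpha_l,s_l,r_l,n_l).
\end{equation*}
The maximum is over real $s_l\ge0$ with $\sum_ls_l=1$ and real $n_l\in[r_l,\alpha_l-s_l]$, where $r_l=\sum_{j>l}s_j$.

\begin{theorem}[Exponential rate]\label{thm:rate}
Let Assumption~\ref{ass:general} hold and fix $L$. If $d\to\infty$ with $m_l/d\to\alpha_l$ and $k/d\to\kappa$, then
\begin{equation*}
  \frac1d\log\E N_k\longrightarrow\ent(\kappa)+\Sigma(\alpha).
\end{equation*}
\end{theorem}

\begin{proof}
The functions $\theta$, $\sin\theta$ and $\cos\theta$ are concave and nonnegative on $[0,\pi/2]$. So at $(1-t)\theta+t\theta'$, each is at least $1-t$ times its value at $\theta$. We use this twice. Taking $\theta'=\pi/4$ shows that the supremum in $\psi$ is a locally uniform limit of suprema over compact subintervals. Hence $\psi$ is continuous, and it is homogeneous of degree one. Taking $t=1/(s+n)$, with $\theta$ a maximizer and $\theta'$ arbitrary, shows that for $s\ge1$ and $n>r$ the integral of $\theta^s\sin^r\theta\cos^{n-r-1}\theta$ is within a factor $C(s+n)$ of its maximum.

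The normalizing constant of the density of $\Theta_{n,r}$ is a Beta integral, equal to $\exp(-\frac n2\ent(r/n)+O(\log(n+1)))$. By Stirling's formula and uniform continuity, the term with index $n$ in~\eqref{eq:T} is $\exp(\psi(m,s,r,n)+o(d))$, uniformly for $m=O(d)$. This also holds for $s=0$, where the last two terms of $\psi$ cancel.

After expanding~\eqref{eq:exact}, there are polynomially many terms in $d$, so the largest one determines the rate. The polytope that defines $\Sigma(\alpha)$ has a point at which all inequalities are strict: take $s_2,\dots,s_L$ small and use $\alpha_1>1$. Every point of it is therefore a limit of admissible integer points divided by $d$. Conversely, every such limit lies in the polytope. Finally, $\frac1d\log\binom dk\to\ent(\kappa)$.
\end{proof}

When the rate is negative, Markov's inequality shows that there is no critical point of index $k$, except with exponentially small probability. The sign of the rate depends on both width and depth.

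\begin{corollary}\label{cor:threshold}
For $L=1$,
\begin{equation}\label{eq:shallow}
  \Sigma(\alpha)=\alpha\ent(1/\alpha)+\max_{0<\theta\le\pi/2}\Big\{\log\frac\theta{2\pi}+2(\alpha-1)\log\cos\frac\theta2\Big\}.
\end{equation}
This function increases strictly from $-\log4$ to $\infty$ on $(1,\infty)$, so it has a unique zero $\alpha_c$. For every $\alpha>1$ and $L\ge3$, we have $\Sigma(\alpha,\dots,\alpha)\ge\frac18\log L-C(\alpha)$.
\end{corollary}

\begin{proof}
For $L=1$ we have $s_1=1$ and $r_1=0$. Maximizing over $n_1$ at fixed $\theta$ gives $(\alpha-1)\log\frac{1+\cos\theta}2$, which proves~\eqref{eq:shallow}. The maximizing $\theta$ is unique and satisfies $\tan^2(\theta/2)<\theta\tan(\theta/2)\le1/(\alpha-1)$. Hence
\begin{equation*}
  \Sigma'(\alpha)=\log\Big(1+\frac1{\alpha-1}\Big)-\log\Big(1+\tan^2\frac\theta2\Big)>0 .
\end{equation*}
The limit as $\alpha\downarrow1$ is read off from~\eqref{eq:shallow}. The choice $\theta=\alpha^{-1/2}$ shows that $\Sigma(\alpha)\to\infty$.

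For the last claim, take $s_1=3/4$, $n_1=1/4$, $s_L=1/8$ and $s_l=1/(8(L-2))$ for $1<l<L$. Take $n_l=(\alpha-s_l)/2$ for $l\ge2$. The first and last layers contribute finite constants. In the other layers $r_l\in[1/8,1/4]$, and the choice $\sin^2\theta=r_l/n_l$ gives $\psi\ge s_l\log(\alpha/s_l)-C(\alpha)s_l$. Summing over $l$ proves the claim.
\end{proof}

\subsection{Divergence at infinite width}

The growth of the finite-width counts does not by itself say anything about $F$, because small oscillations can disappear in a uniform limit. We therefore work with $F$ directly.

\begin{theorem}[Accumulation of extrema]\label{thm:infinite}
Let $d,L\ge1$, and let $F$ and $\caX$ be as in Section~\ref{sec:limit}. Almost surely, all local extrema of $F$ are strict, every local minimum is a limit of local maxima, and every local maximum is a limit of local minima.
\end{theorem}

\begin{proof}
Fix a chart $O$ as in Lemma~\ref{lem:regularity}, a closed cube $B\subset O$ and $\ep\in(0,1)$. By Lemma~\ref{lem:kim}, $F$ almost surely has a unique minimizer $x^*$ on $B$. Let $\caA_0$ be the event that the minimizer is unique and has $\ell^\infty$ distance more than $\ep$ from $\partial B$. On $\caA_0$, define
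\begin{equation*}
  \caM=\{y:\ y\text{ is a local maximum of }F,\ 0<\|y-x^*\|_\infty<\ep\}.
\end{equation*}
We will show that $\caA=\caA_0\cap\{\caM=\emptyset\}$ has probability zero. Every local minimum minimizes $F$ on a rational cube around it, in one of countably many charts. The theorem then follows by a countable union and the symmetry $F\mapsto-F$. The events involving $\caM$ are Boolean combinations of projections of Borel sets, so they are measurable in the completed probability space.

\emph{Step 1: bumps.} Let $\rho_j=4^{-j}$, and choose $j_0$ with $5\rho_{j_0}<\ep$. For $j\ge j_0$, take the nested partitions of $\R^d$ into half-open cubes of side $\rho_j$. Fix a smooth $\phi\ge0$ supported in $[-1,1]^d$ with $\phi(0)=1$. For a cube $Q$ of side $\rho$ and center $y_Q$, put
\begin{gather*}
  Q^*=y_Q+[-4\rho,4\rho]^d,\qquad D_Q=y_Q+3\rho e_1+[-\rho,\rho]^d,\\
  h_Q(y)=\rho^{3/2}\phi\Big(\frac{y-y_Q-3\rho e_1}\rho\Big).
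\end{gather*}
We only consider cubes with $Q^*\subset B$. On $\caA_0$, this includes every cube that contains $x^*$.

Let $\nu=(d+3)/2$. By scaling, $\|h_Q\|_{H^{\nu\pm1}}\le C\rho^{\mp1}$. So $|\langle h_Q,h_{Q'}\rangle_{H^\nu}|\le C\rho'/\rho$ when $Q'$ has side $\rho'\le\rho$. Call a nested sequence of cubes of levels $j_0,\dots,j_0+J-1$ a \emph{chain}. By Lemma~\ref{lem:regularity}(iii), $\|h_Q\|_\caH\le C$, and for every chain and every choice of signs,
\begin{equation}\label{eq:orthogonal}
  \Big\|\sum_j\pm h_{Q_j}\Big\|_\caH^2\le CJ .
\end{equation}

\emph{Step 2: half of the scales are good at every point.} Let $\zeta_Q$ be the centered Gaussian variable that corresponds to $h_Q\in\caH$ under the canonical isometry. Define
\begin{equation*}
  \omega_Q=|\zeta_Q|+\rho^{-1/2}\sup_{y,y'\in Q^*}|\nabla F(y)-\nabla F(y')| .
\end{equation*}
Lemma~\ref{lem:regularity}(ii) gives $\E|\nabla F(y)-\nabla F(y')|^2\le C|y-y'|$. So $\E\omega_Q\le C$ by Dudley's entropy bound~\cite{adler}.

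Along a chain, $\sum_j\omega_{Q_j}$ is the supremum of the centered Gaussian variables
\begin{equation*}
  \sum_j\pm\zeta_{Q_j}+\sum_j\rho_j^{-1/2}\,v_j\cdot\big(\nabla F(y_j)-\nabla F(y_j')\big),\qquad |v_j|=1,\quad y_j,y_j'\in Q_j^* .
\end{equation*}
By Lemma~\ref{lem:regularity}(ii), the increments at levels $j$ and $j'$ have covariance at most $C\min\{\rho_j,\rho_{j'}\}$ in norm. Together with~\eqref{eq:orthogonal}, this bounds each variance by $CJ+C\sum_{j,j'}2^{-|j-j'|}\le C'J$. The Borell--TIS inequality~\cite{adler} gives
\begin{equation*}
  \bbP\Big(\sum_j\omega_{Q_j}>(C+t)J\Big)\le e^{-ct^2J}\qquad(t>0).
\end{equation*}

There are at most $C4^{dJ}$ chains. Hence there is a constant $R$ such that the event $\caG_J$, that $\sum_j\omega_{Q_j}\le RJ$ for every chain, has probability tending to one. Call $Q$ \emph{good} if $\omega_Q\le2R$, and put
\begin{equation*}
  \caA_Q=\caA\cap\{x^*\in Q\}\cap\{Q\text{ is good}\}.
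\end{equation*}
On $\caA\cap\caG_J$, at least half of the cubes in the chain containing $x^*$ are good. Summing over all cubes of the $J$ levels, we obtain
\begin{equation}\label{eq:many}
  \sum_Q\bbP(\caA_Q)\ge\frac J2\,\bbP(\caA\cap\caG_J).
\end{equation}

\emph{Step 3: adding one bump.} For a cube $Q$ of side $\rho$, let $\caB_Q$ be the event that $\caA_0$ holds, $x^*\in Q$, and
\begin{equation*}
  \emptyset\ne\caM\subset\{y:3\rho/2\le\|y-x^*\|_\infty\le9\rho/2\}.
\end{equation*}
These events are pairwise disjoint, because $\caM$ determines the level and $x^*$ determines the cube.

Put $\lambda=4R\sqrt d+1$. We claim that $F\in\caA_Q$ implies $F+\lambda h_Q\in\caB_Q$. Since $h_Q\ge0$ and $h_Q(x^*)=0$, the shifted function has the same unique minimizer $x^*$. Since $\nabla F(x^*)=0$ and $Q$ is good, we have $|\nabla F|\le2R\sqrt\rho$ on $Q^*$. So $F$ oscillates by at most $4R\sqrt d\,\rho^{3/2}$ on $D_Q$. The shifted function is therefore larger at the center of $D_Q$ than anywhere on $\partial D_Q$, and it has a local maximum in $D_Q$. Outside the closed set $D_Q$, it has the same local maxima as $F$. Finally, $D_Q$ lies in the annulus that defines $\caB_Q$. This proves the claim.

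By the Cameron--Martin formula~\cite{bogachev},
\begin{equation*}
  \bbP(\caB_Q)=\E\Big[\one\{F+\lambda h_Q\in\caB_Q\}\exp\Big(-\lambda\zeta_Q-\frac{\lambda^2}2\|h_Q\|_\caH^2\Big)\Big]\ge c\,\bbP(\caA_Q),
\end{equation*}
where $c>0$ does not depend on $Q$ or $J$. Disjointness and~\eqref{eq:many} give $1\ge cJ\,\bbP(\caA\cap\caG_J)/2$. Letting $J\to\infty$ shows that $\bbP(\caA)=0$.
\end{proof}

This settles the question raised in~\cite{dilillo}, in the almost sure sense and hence also in the mean.

\begin{corollary}\label{cor:sphere}
For all $d,L\ge1$, the field $F$ on $\bbS^d$ almost surely has infinitely many local minima and infinitely many local maxima. Under Assumption~\ref{ass:scaling}, the number of connected components of the set of local minima of $f|_{\bbS^d}$ tends to infinity in probability as all hidden widths tend to infinity.
\end{corollary}

\begin{proof}
On the sphere, $F$ has a global minimum and a global maximum, so the first claim follows from Theorem~\ref{thm:infinite}. Fix $q$, and consider the continuous functions for which there are $q$ disjoint closed caps, on each of which the value at the center is smaller than every value on the boundary. These functions form an open subset of $C^0(\bbS^d)$, and $F$ lies in it almost surely. By Lemma~\ref{lem:hanin} and the portmanteau theorem, $f$ lies in it with probability tending to one.

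In that event, each cap contains a local minimum whose value is below all boundary values. A continuous function has only countably many locally minimal values, so it is constant on every connected set of local minima. The components of these $q$ minima therefore stay inside their caps and are distinct.
\end{proof}

\section{Examples}\label{sec:examples}

This section evaluates our formulas in a few cases. The numbers come from the formulas and not from simulation.

First, let $L=1$ and $m_1=d+1$. Only $n=1$ occurs in~\eqref{eq:T}, and $\Theta_{1,0}$ is uniform on $(0,\pi/2)$. Theorem~\ref{thm:exact} gives $\E N_0=2^{-2d-1}$. This can be checked without Proposition~\ref{prop:factor}. The pre-activations satisfy one affine relation $\sum_i\lambda_iz_i=\text{const}$. Let $v_i$ be the output weights. If neuron $j$ is active and all others vanish, then $a_i=-v_j\lambda_i/\lambda_j$ and $\Delta_i=v_i$. So $\caC_p$ holds for exactly one $j$, the minimizer of $|v_j/\lambda_j|$, and Proposition~\ref{prop:signs} returns the same value.

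Next, let $d=L=1$. The means of $\Theta_{1,0}$, $\Theta_{2,0}$ and $\Theta_{3,0}$ are $\pi/4$, $\pi/2-1$ and $\pi/4-1/\pi$. The table compares the exact mean with $\Phi=\sqrt{m_1}/\pi^{3/2}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc}
$m_1$ & $2$ & $3$ & $4$\\ \hline
$\E N_0$ & $\frac18=0.125$ & $\frac{3(\pi-1)}{8\pi}\approx0.256$ & $\frac58-\frac3{4\pi}-\frac1{4\pi^2}\approx0.361$\\
$\Phi$ & $0.254$ & $0.311$ & $0.359$
\end{tabular}
\end{center}

Finally, the zero of~\eqref{eq:shallow} is numerically $\alpha_c\approx7.33$. In high dimension, a shallow network with $\alpha d$ neurons has no strict local minimum with high probability if $\alpha<\alpha_c$, and has exponentially many on average if $\alpha>\alpha_c$. Using $\Phi$ in place of the exact formula would put this threshold at $2\pi^2/e\approx7.26$.

\section{Conclusion}\label{sec:conclusion}

We have computed the mean number of critical points of each index of a Gaussian ReLU network with an arbitrary architecture. A wide layer of $m_l$ neurons contributes $\sqrt{m_l}$ to the base of a $d$-th power, so depth increases the count at a fixed number of neurons, though only polynomially in fixed dimension. We have also proved that the infinite-width field on the sphere has infinitely many extrema almost surely. Some questions remain. In high dimension, a positive rate in Theorem~\ref{thm:rate} concerns the mean, and we have not shown that a typical network then has exponentially many critical points. Proposition~\ref{prop:signs} uses only the symmetry of the weights, but Proposition~\ref{prop:factor} uses their Gaussian law, and we do not know the constants for other laws. Our results also do not address how the count changes during training.

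\appendix

\section{Regularity of the limit field}\label{app:regularity}

We use one known fact about the shallow kernel. On $\bbS^n$, let $K_*(v,v')=\E[\sigma(w\cdot v)\sigma(w\cdot v')]$, where $w$ is standard Gaussian.

\begin{lemma}[Appendix D.2 in \cite{bach}]\label{lem:bach}
The eigenvalue of $K_*$ on spherical harmonics of even degree $j$ is positive and of order $(1+j)^{-(n+3)}$. In particular, the even functions in $H^{(n+3)/2}(\bbS^n)$ embed continuously in the reproducing kernel Hilbert space of $K_*$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
For a point $x\in\caX$ with coordinates $y$, let $\hat y=(\sqrt{\gamma_0}\,x,\sqrt\beta)$ and $\iota(y)=\hat y/|\hat y|$. Then $K^1(y,y')=\hat y\cdot\hat y'$. The map $\iota$ is a smooth embedding into $\bbS^n$, where $n=d$ for $\caX=\R^d$ and $n=d+1$ for $\caX=\bbS^d$. Choose $O$ with closure inside a larger chart, and so small that $K^1>0$ on the closure of $O\times O$.

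Write $K\succeq K'$ if $K-K'$ is a positive semidefinite kernel. We have $\sigma(t)=(t+|t|)/2$, and the cross terms in $\E[\sigma(F^l(y))\sigma(F^l(y'))]$ vanish by symmetry. Hence
\begin{equation}\label{eq:domination}
  K^{l+1}\succeq\frac\gamma4K^l .
\end{equation}
In particular $K^l\succeq cK^1$, which gives the claim about variances in (i).

The variances $q_l(y)=K^l(y,y)$ satisfy $q_{l+1}=\beta+\gamma q_l/2$, so they are smooth and positive. Put
\begin{equation*}
  \tau_l(y,y')=1-\frac{K^l(y,y')}{\sqrt{q_l(y)q_l(y')}}\in[0,1].
\end{equation*}
Then $2\tau_l$ is the variance of $F^l(y)/\sqrt{q_l(y)}-F^l(y')/\sqrt{q_l(y')}$. From $K^l\succeq cK^1$ we get
\begin{equation}\label{eq:separation}
  \tau_l(y,y')\ge c\left|\frac{\hat y}{\sqrt{q_l(y)}}-\frac{\hat y'}{\sqrt{q_l(y')}}\right|^2
  \ge c'|\iota(y)-\iota(y')|^2\ge c''|y-y'|^2 .
\end{equation}

The arc-cosine formula~\cite{cho} gives, with $\cos\theta=1-\tau_l$,
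\begin{equation}\label{eq:arccos}
  K^{l+1}=\beta+\frac\gamma2K^l+\frac\gamma{2\pi}\sqrt{q_l(y)q_l(y')}\,(\sin\theta-\theta\cos\theta).
\end{equation}
The last factor is odd in $\theta$ and vanishes to third order, and $\theta=2\arcsin\sqrt{\tau_l/2}$. So it equals $\tau_l^{3/2}$ times a smooth function of $\tau_l\in[0,1]$.

We show by induction that $K^l$ has Lipschitz second derivatives on $O\times O$. This is clear for $l=1$. If it holds for $K^l$, it holds for $\tau=\tau_l$. Since $\tau\ge0$ vanishes on the diagonal, we have $\tau\le C|y-y'|^2$ and $|\nabla\tau|\le C|y-y'|$. By~\eqref{eq:separation}, the derivatives of $\tau^{3/2}$ of order $j\le2$ are $O(|y-y'|^{3-j})$. So $\tau^{3/2}$ is $C^2$. Off the diagonal, its third derivatives are bounded almost everywhere by
\begin{equation*}
  C\big(\tau^{-3/2}|\nabla\tau|^3+\tau^{-1/2}|\nabla\tau||\nabla^2\tau|+\tau^{1/2}|\nabla^3\tau|\big)\le C' .
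\end{equation*}
A segment either lies in the diagonal or meets it at most once, so the second derivatives of $\tau^{3/2}$ are Lipschitz. Equation~\eqref{eq:arccos} completes the induction.

The mean square gradient of $F$ thus exists and has the Lipschitz covariance $\nabla_y\nabla_{y'}^\top K^{L+1}$. It is Gaussian, so Kolmogorov's criterion gives it a continuous version. Integrating this version along segments shows that $F$ is almost surely $C^1$. This proves (i) and (ii).

For (iii), inequality~\eqref{eq:domination} gives
\begin{equation*}
  K^{L+1}\succeq cK^2\succeq c'\,|\hat y||\hat y'|\,K_*(\iota(y),\iota(y')).
\end{equation*}
By Lemma~\ref{lem:bach}, every even $u\in H^{(n+3)/2}(\bbS^n)$ therefore defines an element $y\mapsto|\hat y|\,u(\iota(y))$ of $\caH$, with norm at most $C\|u\|_{H^{(n+3)/2}}$.

Given $h\in C_c^\infty(O)$, transfer $h/|\hat y|$ to $\iota(O)$. If $n=d$, extend it by zero. If $n=d+1$, extend it by a right inverse of the trace map, which gains half a derivative, and multiply by a cutoff. In both cases we obtain $u_0$ with $\|u_0\|_{H^{(n+3)/2}}\le C\|h\|_{H^{(d+3)/2}}$, supported away from $-\iota(O)$. The even function $u(v)=u_0(v)+u_0(-v)$ represents $h$.
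\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Condition on the weights, which fixes the gradients of all $z^p_j(\cdot,0)$. The vector of intercepts is the image of the hidden biases under a triangular linear map with unit diagonal, so it has a density. If some gradients are dependent, a common zero confines the intercepts to a proper subspace. There are finitely many patterns and subsets of neurons, so (i) follows.

Let $x$ have pattern $p$. By (i), the rows of $A$ are independent. Add rows $A'$ to obtain an invertible $d\times d$ matrix. For $y$ near $x$, the neurons outside $S$ keep their signs. With $t=z_S(y)$ and $t'=A'(y-x)$, we therefore have
\begin{equation*}
  A(y-x)=t-B\sigma(t),\qquad f(y)=f^p(y,\sigma(t)).
\end{equation*}
The matrix $B$ is strictly triangular when the neurons are ordered by layer. So the first equation determines $t$ from $y$, and together with $t'=A'(y-x)$ it determines $y$ from $(t,t')$. Hence $(t,t')$ is a PL chart at $x$.

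In this chart, $f-f(x)$ is a linear combination of the $t_i$, the $\sigma(t_i)$ and the $t'_j$. It is thus a sum of $d$ functions of one variable, each linear on both half-lines. If $p$ is full, then~\eqref{eq:multipliers} shows that the summands are $a_it_i+\Delta_i\sigma(t_i)$. There are three cases.

If some summand is strictly monotone, we can replace its coordinate by $f-f(x)$. Then $x$ is regular.

If every summand has two slopes of strictly opposite signs, then there are no coordinates $t'$, and $p$ is full. After rescaling each half-line, the summands become $\operatorname{sign}(\Delta_i)|t_i|$. So $x$ is critical with the stated index.

In the remaining case, no summand is strictly monotone, and a nonempty set $I$ of summands vanish on a half-line. Move the coordinates in $I$ slightly into these half-lines. This gives points other than $x$, arbitrarily close to $x$, near which $f$ has the form $f(x)+\sum_{i\notin I}\pm|t_i|$ after rescaling. Their lower sets are empty or homotopy equivalent to spheres, so these points are not regular. Hence $x$ is not a nondegenerate critical point.

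This proves (ii). In the first and third cases, $x$ is not a strict local minimum. In the second case, it is one exactly when its index is $0$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:T}
Let $s+r\le d$, and let $T=T_m(s,r)$ and $\overline T=\overline T_m(s,r)$ be given by~\eqref{eq:T} and~\eqref{eq:Tbar}. Then $T\le(\pi/\sqrt2)^s\,\overline T$. If $m\ge Cd$, then $|\log(T/\overline T)|\le C(sd/m+e^{-cm})$. The constants are absolute.
\end{lemma}

\begin{proof}
For $s=0$, we have $\overline T=1$ and $T$ is a binomial tail probability, so the claims follow from Hoeffding's inequality. For $s>m$ we have $T=0$. Let $1\le s\le m$, and let $n$ have the law $\operatorname{Bin}(m-s,1/2)$.

For fixed $n>r$, the variable $\sin^2\Theta_{n,r}$ has the law $\operatorname{Beta}(\frac{r+1}2,\frac{n-r}2)$. Tilting by $\sin^s\Theta_{n,r}$ gives
\begin{equation*}
  \E\,\Theta_{n,r}^s=\frac{\Gamma(\frac{r+s+1}2)}{\Gamma(\frac{r+1}2)}R_n\Lambda_n,\qquad
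  R_n=\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n+s+1}2)},\qquad
  \Lambda_n=\E\left(\frac{\arcsin\sqrt V}{\sqrt V}\right)^s,
\end{equation*}
where $V$ has the law $\operatorname{Beta}(\frac{r+s+1}2,\frac{n-r}2)$. Note that $1\le\Lambda_n\le(\pi/2)^s$. It follows that
\begin{equation}\label{eq:ratio}
  \frac T{\overline T}=\frac{m!}{(m-s)!}\,(4m)^{-s/2}\,\E\big[R_n\Lambda_n\one\{n>r\}\big].
\end{equation}
Log-convexity of $\Gamma$ gives $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$ for $x\ge1$. Hence
\begin{equation}\label{eq:R}
  \Big(\frac2{n+s}\Big)^s\le R_n^2\le\frac{2^s(1+s/n)}{(n+1)\cdots(n+s)} .
\end{equation}

For the upper bound, we use
\begin{equation*}
  \E\frac1{(n+1)\cdots(n+s)}=2^{-(m-s)}\frac{(m-s)!}{m!}\sum_{j=0}^{m-s}\binom m{j+s}\le2^s\frac{(m-s)!}{m!}.
\end{equation*}
The Cauchy--Schwarz inequality in~\eqref{eq:ratio} now gives
\begin{equation}\label{eq:upper}
  (T/\overline T)^2\le\E\big[(1+s/n)\Lambda_n^2\one\{n>r\}\big].
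\end{equation}
The integrand is at most $2^s(\pi/2)^{2s}$, which proves the first claim.

Now let $m\ge Cd$ with $C$ large. Then $\bbP(n<m/4)\le e^{-cm}$, so this event contributes at most $e^{-cm/2}$ to~\eqref{eq:upper}. On $[0,1]$ we have $\arcsin x\le xe^{x^2}$. The moments of $V$ satisfy $\E V^j\le d(d+1)\cdots(d+j-1)(2/n)^j$. For $n\ge m/4$, this gives
\begin{equation*}
  \Lambda_n\le\E e^{sV}\le(1-2s/n)^{-d}\le e^{Csd/m}.
\end{equation*}
The upper bound on $\log(T/\overline T)$ follows.

For the lower bound, let $q=\bbP(n>r)\ge1-e^{-cm}$. Then $\E[n\mid n>r]\le m/(2q)$. By~\eqref{eq:ratio}, \eqref{eq:R} and Jensen's inequality,
\begin{equation*}
  \frac T{\overline T}\ge\Big(1-\frac sm\Big)^sq\,\Big(\frac1q+\frac{2s}m\Big)^{-s/2}\ge e^{-Cs^2/m}.\qedhere
\end{equation*}
\end{proof}

The last lemma is a finite-width counterpart of~\eqref{eq:domination} for tangent vectors.

\begin{lemma}\label{lem:gram}
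Fix $q\ge1$ and vectors $h_j,v_j\in\R^m$ for $j=1,\dots,q$. Let $G\in\R^{m\times m}$ be standard Gaussian. Let $b\in\R^m$ be independent of $G$, with i.i.d.\ centered Gaussian entries of positive variance. Put
\begin{equation*}
  v_j'=m^{-1/2}\diag(\one\{Gh_j+b>0\})\,Gv_j .
\end{equation*}
With probability at least $1-Ce^{-cm}$, where $c,C$ depend only on $q$, we have $|v_j'|\le2|v_j|$ for all $j$, and
\begin{equation*}
  \Big|\sum_ju_jv_j'\Big|^2\ge\frac1{32}\Big|\sum_ju_jv_j\Big|^2\qquad\text{for all }u\in\R^q .
\end{equation*}
\end{lemma}

\begin{proof}
The bound on $|v_j'|$ is a chi-square tail bound. For a row $(g,b_0)$ of $(G,b)$, let $Y(g,b_0)\in\R^q$ have the entries $\one\{g\cdot h_j+b_0>0\}\,g\cdot v_j$. With $v=\sum_ju_jv_j$, we have almost surely
\begin{equation*}
  u\cdot Y(g,b_0)-u\cdot Y(-g,-b_0)=g\cdot v .
\end{equation*}
The two terms on the left have the same law. Therefore
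\begin{equation*}
  \bbP\big(|u\cdot Y|\ge|v|/2\big)\ge\tfrac12\,\bbP\big(|g\cdot v|\ge|v|\big)>0.15 .
\end{equation*}
The sets $\{y\in\R^q:|u\cdot y|\ge t\}$ form a class whose VC dimension depends only on $q$. By the VC inequality, with probability at least $1-Ce^{-cm}$, for every $u$ at least $m/8$ rows satisfy $|u\cdot Y|\ge|v|/2$. Since $|\sum_ju_jv_j'|^2$ is the average of $(u\cdot Y)^2$ over the rows, the lemma follows.
\end{proof}

\end{document}
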